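\documentclass{article}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nb}{\bar n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Heisenberg-limited learning of interacting bosons\\ in both time and photon number, from coherent light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a Bose--Hubbard Hamiltonian can be learned with coherent states and passive linear optics when each mode may hold $\nb$ photons. Let $g$ be the mean magnitude of the Kerr coefficients. Learning the frequencies and hopping amplitudes to root mean squared error $\epsilon$, and the Kerr coefficients to error $\epsilon/\nb$, takes a total evolution time of order
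\[
\frac{1}{\nb\epsilon}+\frac{1}{g\nb}\log\Big(1+\frac{g\sqrt{\nb}}{\epsilon}\Big)
\]
at every system size. Our upper and lower bounds agree up to a constant except near $\epsilon=g$, where they differ by at most a factor $\Or(\log\log\nb)$. At high precision, the unknown anharmonicity therefore replaces a source of nonclassical light. The protocol needs only homodyne detection, while the lower bound allows arbitrary detectors and feedforward. Its proof bounds the rate at which a Kerr medium can produce information beyond shot noise.
\end{abstract}

\section{Introduction}

Calibrating a network of cavities or superconducting resonators amounts to learning its Hamiltonian from the dynamics. Two resources set the precision: the total evolution time $T$, and the number $\nb$ of photons that a mode can hold. For the frequency of a harmonic mode, coherent light gives the shot-noise error $1/(\sqrt{\nb}\,T)$. Nonclassical light improves on this \cite{caves}, down to the Heisenberg limit $1/(\nb T)$. For a Kerr coefficient the corresponding scalings are $1/(\nb^{3/2}T)$ and $1/(\nb^2T)$ \cite{boixo07,boixo08}.

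Work on many-body systems has concentrated on the first resource. Following a protocol for spins \cite{huang}, Li et al.\ \cite{li} learned all coefficients of a Bose--Hubbard Hamiltonian in time $\Or(1/\epsilon)$. They used coherent states, passive linear optics and homodyne detection, and made a point of avoiding squeezing. Later protocols cover more general bosonic Hamiltonians \cite{mobus23,mobus25,drut}. To our knowledge, none of these works determines the optimal dependence on $\nb$. The protocol of \cite{li} uses coherent states with $|\alpha|^2<\pi/3$, and its signal, of modulus $|\alpha|e^{-|\alpha|^2(1-\cos\xi t)}$ for Kerr coefficient $\xi$, collapses when the light is bright.

What does it cost to avoid squeezing once the light is bright? One might expect to lose the factor $\sqrt{\nb}$ between shot noise and the Heisenberg limit. However, the system being learned is a Kerr medium, and could serve as its own squeezer. Its strength is unknown, every use of it is charged to $T$, and it turns the photon-number fluctuations of a coherent state into frequency noise. We show that the idea works nonetheless, and we find its cost. As $T$ grows, the optimal error first follows the shot-noise law, then falls exponentially, and finally joins the Heisenberg limit.

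The closest earlier results concern a single field sensed by interacting spins. Refs.~\cite{hayes,chu} account for the time needed to prepare entanglement, and Ref.~\cite{puig} obtains Heisenberg scaling from product states with two-body interactions. These works treat local estimation with a known interaction. Here the interaction is unknown, the number of parameters is extensive, and the error is a global mean squared error. Our protocol borrows two-axis twisting \cite{kitagawa}, its synthesis by pulses \cite{liu}, echo readout \cite{davis,anders}, and cascades of increasingly squeezed states \cite{pezze,thurtell}. The logarithmic time scale of twisting is known from semiclassical analysis \cite{munoz}. The new steps in the protocol are to separate each unknown coefficient exactly from the Kerr term, and to pool the anharmonicity of all sites.

The lower bound must handle arbitrarily bright auxiliary beams and measurement-induced nonlinearity. We prove it by following the entropy that the light would have after a balanced beam splitter. On pure states this is the entanglement potential of \cite{asboth}, and the free operations are essentially those of the resource theory in \cite{yadin}. We show that this entropy pays for all information extracted by measurements, and that Kerr evolution replenishes it at rate $\Or(g\nb)$ per mode, although the Kerr energy is of order $g\nb^2$. Information-theoretic bounds for nonlinear metrology with a given probe state appear in \cite{hall}.

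\section{Results}

Consider $N$ bosonic modes on a graph of bounded degree, with
\begin{equation}\label{eq:H}
H=\sum_{\braket{i,j}}h_{ij}b_i^\dagger b_j+\sum_i\omega_in_i+\sum_i\frac{\xi_i}{2}n_i(n_i-1),\qquad n_i=b_i^\dagger b_i .
\end{equation}
As in \cite{li}, $h_{ij}=h_{ji}^*$ and $|h_{ij}|,|\omega_i|,|\xi_i|\le1$. We want estimates satisfying
\begin{equation}\label{eq:goal}
\E|\hat h_{ij}-h_{ij}|^2\le\epsilon^2,\qquad \E|\hat\omega_i-\omega_i|^2\le\epsilon^2,\qquad \E|\hat\xi_i-\xi_i|^2\le(\epsilon/\nb)^2
\end{equation}
for all $i,j$. Unlike \cite{li}, we allow auxiliary modes on which $H$ does not act. Remark~\ref{rem:aux} shows that they are needed.

A \emph{passive protocol} starts with an empty lattice and performs a bounded number of the following steps, each chosen according to the earlier outcomes:
\begin{itemize}
\item add an auxiliary mode in a coherent state;
\item apply a passive unitary, that is, a network of beam splitters and phase shifters;
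\item let the lattice evolve under $H$;
\item measure some auxiliary modes with an arbitrary POVM and discard them.
\end{itemize}
Lattice modes are prepared and measured by swapping them with auxiliary modes. The \emph{total evolution time} $T$ is the worst-case sum of the durations of the evolution steps. The protocol has \emph{brightness} $\nb$ if $\braket{n_i^2}\le\nb^2$ at every site throughout every evolution step, for every admissible $H$ and every record of outcomes.

Write
\begin{equation}
L=\log\Big(1+\frac{g\sqrt{\nb}}{\epsilon}\Big),\qquad
\kappa=\log\Big(2+\frac{\log\nb}{\log(2+\epsilon/g)}\Big).
\end{equation}
At $g=0$ we take limits, so that $L/(g\nb)=1/(\sqrt{\nb}\,\epsilon)$. Constants depend at most on the degree of the graph, and $\nb_0$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:upper}
Let $\nb\ge\nb_0$, $0<\epsilon\le\sqrt{\nb}$ and $0\le g\le1$. There is a passive protocol of brightness $\nb$ that achieves \eqref{eq:goal} for every $H$ with $N^{-1}\sum_i|\xi_i|\ge g$. Moreover:
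\begin{enumerate}
\item its total evolution time is $\displaystyle\Or\Big(\frac1{\nb\epsilon}+\frac{\kappa L}{g\nb}\Big)$;
\item it consists of $\Or(\log^2(\nb/\epsilon))$ experiments;
\item each experiment starts from coherent states and is measured only at its end, by homodyne detection.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Let $\nb\ge1$, let $H_0$ have the form \eqref{eq:H} with $N^{-1}\sum_i|\xi_i|\le g$, and put $\delta=8(\epsilon+g\sqrt{\nb})$. Take either $A_i=n_i$ for all $i$, or $A_i=n_i(n_i-1)/(2\nb)$ for all $i$. Suppose that a passive protocol of brightness $\nb$ estimates every $\theta_i$ with mean squared error at most $\epsilon^2$ on the family
\[
H_\theta=H_0+\sum_i\theta_iA_i,\qquad\theta\in[0,\delta]^N .
\]
Then $\displaystyle T=\Omega\Big(\frac1{\nb\epsilon}+\frac{L}{g\nb}\Big)$.
\end{thm}

If $g\le1/2$ and $H_0$ has all $\xi_i=g$, the second family lies in the class of Theorem~\ref{thm:upper}. That theorem is therefore optimal up to the factor $\kappa=\Or(\log\log\nb)$. It is optimal up to a constant when $\epsilon\ge g\nb^{c}$ for a fixed $c>0$, since $\kappa$ is then bounded. The same holds when $\epsilon\le g/(\log\nb\,\log\log\nb)$, since the first term then dominates. The optimal time has three regimes:
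\[
\begin{array}{lll}
\text{shot noise:}& \epsilon\ge g\sqrt{\nb}, & T=\Theta\big(1/(\sqrt{\nb}\,\epsilon)\big);\\[3pt]
\text{exponential gain:}& g\nb^{c}\le\epsilon\le g\sqrt{\nb}, & T=\Theta\big(L/(g\nb)\big);\\[3pt]
\text{Heisenberg limit:}& \epsilon\le g/(\log\nb\,\log\log\nb), & T=\Theta\big(1/(\nb\epsilon)\big).
\end{array}
\]
We now describe the protocol, beginning with one site. The idea of the lower bound is explained in Section~\ref{sec:methods}.

\subsection{Learning a bright anharmonic oscillator}\label{sec:one}

We store the light in auxiliary modes and rapidly change which part of it sits in the lattice. A \emph{loading} is a family $u=(u_1,\dots,u_N)$ of linear combinations of auxiliary annihilation operators with $[u_i,u_j^\dagger]=\eta_i\delta_{ij}$ and $0\le\eta_i\le1$. Let $H[u]$ be the normally ordered $H$ with $u_i$ in place of $b_i$. Fast passive pulses realize any finite average of the operators $H[u]$ as an effective Hamiltonian (Appendix~\ref{app:eff}). This is the averaging method of \cite{li}, with the extra freedom $\eta_i<1$.

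Let $N=1$. Two auxiliary modes $a_1,a_2$ form a \emph{spin}, with
\[
m=a_1^\dagger a_1+a_2^\dagger a_2,\qquad J_z=\tfrac12(a_1^\dagger a_1-a_2^\dagger a_2),\qquad J_+=J_x+iJ_y=a_1^\dagger a_2 .
\]
Put $\nu=\nb/4$. The spin starts in the coherent state $\ket{\sqrt{\nu/2}}\ket{\sqrt{\nu/2}}$. It comes with $M$ \emph{reference modes} $d_k$, each starting in $\ket{\sqrt\nu}$. All our effective Hamiltonians, and the final measurement, commute with $m$ and with each $d_k^\dagger d_k$. We write $\equiv$ for equality up to a function of these conserved numbers.

For a unit vector $\ee\in\mathbb R^3$, let $a_\ee$ be a mode with $a_\ee^\dagger a_\ee=m/2+J_\ee$. The loading $\sqrt\eta\,a_\ee$ gives
\begin{equation}\label{eq:S}
H[\sqrt\eta\,a_\ee]\equiv S_\ee(\eta):=\eta\,\omega J_\ee+\frac{\eta^2\xi}{2}\big(J_\ee^2+(m-1)J_\ee\big).
\end{equation}
The last term is the frequency noise mentioned above. It has the same dependence on $\ee$ as $\omega J_\ee$, but a different dependence on $\eta$.

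Call a Hamiltonian $K$ \emph{available} if $K/C\equiv\E H[u]$ for an absolute constant $C>0$ and a finitely supported random loading. Sums and spin rotations of available Hamiltonians are available, and mixing in $u=0$ lets us increase $C$. We can also subtract, by the inversion trick of \cite{wocjan}. Indeed, if $K$ has degree at most two in the spin, the sum of its images under the $24$ rotations of a cube is $\equiv0$. So $-K$ is the sum of the other $23$ images.

From \eqref{eq:S}, the following are therefore available:
\begin{equation}\label{eq:avail}
\omega J_\ee=4S_\ee(\tfrac12)-S_\ee(1),\qquad
\xi J_\ee^2=S_\ee(1)+S_{-\ee}(1),\qquad
\xi\{J_y,J_z\}=\xi J_{\ee_+}^2-\xi J_{\ee_-}^2,
\end{equation}
where $\ee_\pm=(0,1,\pm1)/\sqrt2$.

To turn $\xi$ into a rotation frequency, load $u=(a_\ee+\zeta d_k)/\sqrt2$, with $k$ uniform and $\zeta$ a uniform cube root of unity. The average over $\zeta$ leaves the cross-Kerr term $\frac\xi2a_\ee^\dagger a_\ee d_k^\dagger d_k$, so
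\begin{equation}\label{eq:cross}
\E H[u]\equiv S_\ee(\tfrac12)+\frac\xi2\hat\nu J_\ee,\qquad\hat\nu=\frac1M\sum_{k=1}^Md_k^\dagger d_k .
\end{equation}
Thus $4\hat\nu\xi J_\ee$ is available, and for large $M$ it acts as $\nb\xi J_\ee$. The reference modes play the role of the displacements in \cite{drut}.

We can now rotate the spin by $(\theta-\vartheta)J_y$, where $\theta$ is $\omega$ or $\nb\xi$ and $\vartheta$ is our current estimate. The known part $-\vartheta J_y$ is passive. We place this rotation between an evolution under $\xi\{J_y,J_z\}$ and its reverse. For any $G\le\sqrt{\nb}$, this echo amplifies a small rotation by $G$, at a cost of $\Or(\log G/(|\xi|\nb))$ in time (Appendix~\ref{app:echo}).

Finally we heterodyne $a_1$ and $a_2$, which takes a beam splitter and two homodyne detectors for each. With outcomes $z_1,z_2$, we keep only
\begin{equation}
Z=\tfrac12(|z_1|^2-|z_2|^2).
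\end{equation}
A sequence of such experiments with increasing $G$ determines $\theta$ (Appendix~\ref{app:freq}).

\subsection{Learning the coupling between two oscillators}\label{sec:two}

For an edge $\braket{i,j}$, load one spin into its two endpoints. Fix $|z|=1$ and choose $(u_i,u_j)$ to be $(a_1,za_2)$ or $(a_2,za_1)$ with equal probability. The hopping term averages to $2\Re(zh_{ij})J_x$, and the on-site terms do not depend on $z$. Subtracting the result for $-z$ isolates the hopping term. Taking $z=1$ or $z=-i$ and rotating the spin shows that $\Re(h_{ij})J_y$ and $\Im(h_{ij})J_y$ are available. These coefficients can then be learned in the same way as $\omega$.

\subsection{Learning all $N$ modes in parallel}\label{sec:many}

Assign one spin $\alpha$ to each site, or to each edge of a matching. Draw the loadings of different spins independently, and multiply each by an independent random sign. The signs cancel all hopping between different spins. We obtain
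\begin{equation}\label{eq:sense}
H_{\rm sense}=\sum_\alpha(\theta_\alpha-\vartheta_\alpha)J_y^\alpha,\qquad
\theta_\alpha\in\{\omega_i,\ \nb\xi_i,\ \Re h_{ij},\ \Im h_{ij}\}.
\end{equation}
A graph of degree $D$ is a union of at most $2D$ matchings, so a constant number of assignments covers all coefficients.

A spin need not be twisted at the site that it senses. Number the spins, and load spin $\alpha$ into site $\alpha+l \pmod N$, where $l$ is uniform and common to all spins. At site $i$, use the last Hamiltonian in \eqref{eq:avail} with a chosen sign $s_i$. The average is
\begin{equation}\label{eq:twist}
H_{\rm twist}=\chi\sum_\alpha\{J_y^\alpha,J_z^\alpha\},\qquad\chi=\frac1N\sum_is_i\xi_i .
\end{equation}
Reversing all signs gives $-H_{\rm twist}$. A preliminary run without twisting finds good signs and calibrates $\chi$ in time $\Or(1/(g\nb))$ (Appendix~\ref{app:main}). This is why only the mean anharmonicity matters.

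\section{Discussion}

Coherent light and passive optics reach the Heisenberg limit in both time and photon number whenever the mean anharmonicity is nonzero. If the twisting were supplied by an external device, Lemma~\ref{lem:freq} would give $T=\Or(1/(\nb\epsilon))$ for every $g$. The term $L/(g\nb)$ is thus the price of starting from classical light. By Theorem~\ref{thm:lower}, photon counting and feedforward do not reduce it.

We have not closed the gap $\kappa$ near $\epsilon=g$. It arises because an echo with nearly maximal gain has a small linear range, so up to $\Or(\log\log\nb)$ such echoes are used. We have also made no attempt to limit the pulse rate or the number of auxiliary modes, and we assume lossless optics and a given lower bound $g$. A constant state-preparation and measurement (SPAM) error can be tolerated if $\kappa L$ is replaced by $L+L^3$ (Remark~\ref{rem:spam}). It would be interesting to know how much of the exponential regime survives photon loss, since that regime lasts only a time of order $\log\nb/(g\nb)$.

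\section{Methods}\label{sec:methods}

\subsection{Bounding information using a beam splitter}

Let $\rho$ be a state of finitely many modes $b_k$ with finite mean photon number. As a thought experiment, attach a vacuum mode $v_k$ to each of them and form $b_k^\pm=(b_k\pm v_k)/\sqrt2$. This splits any set of modes $B$ into two halves $B_+$ and $B_-$. Define $\Phi(\rho)$ to be the von Neumann entropy of all the modes $b_k^+$.

Adding a coherent state does not change $\Phi$. Neither does a passive unitary $U$. Indeed, we may apply $U$ to the vacuum modes as well, and the pair then acts as $U$ on each half separately. The next lemma shows that a measurement yields information only by using up $\Phi$.

\begin{lem}\label{lem:meas}
Let $\rho=\sum_\theta p_\theta\rho_\theta$ be a finite mixture on modes $BB'$, with finite mean photon number. Measure $B'$ with any POVM and discard it. Let $Y$ be the outcome, and let $\rho^Y$ be the state of $B$ given $Y$, averaged over $\theta$. Then
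\[
I(\theta;Y)+2\,\E\,\Phi(\rho^Y)\le2\,\Phi(\rho).
\]
\end{lem}
\begin{proof}
Purify $\rho$ as $\Psi=\sum_\theta\sqrt{p_\theta}\ket\theta\ket{\psi_\theta}$, where $\psi_\theta$ purifies $\rho_\theta$. Let $R$ consist of the register $\theta$ and the purifying system. The parity operator of $v_k$ fixes the vacuum and exchanges $b_k^+$ with $b_k^-$. So $\Psi$ is invariant under $B_+\leftrightarrow B_-$ and, separately, under $B'_+\leftrightarrow B'_-$. Strong subadditivity \cite{lieb} and purity give
\[
2\Phi(\rho)=S(B_+B'_+)+S(B_+B'_-)\ge S(B_+)+S(B_+B'_+B'_-)=S(B_+)+S(B_-R).
\]
Concavity gives $S(B_+)\ge\E\,\Phi(\rho^Y)$. Write $S_Y$ for entropies in the state conditioned on $Y$. Since $\theta$ can be read from $R$, Holevo's bound gives
\[
S(B_-R)\ge I(\theta;Y)+\E\,S_Y(B_-R).
\]
Finally, weak monotonicity states that $S_Y(B_+R)+S_Y(B_-R)\ge S_Y(B_+)+S_Y(B_-)$. The conditioned state is still symmetric under $B_+\leftrightarrow B_-$, so $S_Y(B_-R)\ge\Phi(\rho^Y)$.
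\end{proof}

Only evolution can replenish $\Phi$. The Kerr energy is of order $\xi\nb^2$, but most of it can be written as a sum of terms acting on one half each, which do not change $\Phi$. The part that matters is $\xi(b^2v^{\dagger2}+\mathrm{h.c.})$, of size $\xi\nb$. In the same way, an uncertainty $\delta$ in a frequency contributes $\delta\sqrt{\nb}$. Appendix~\ref{app:lower} makes this precise and proves that the full record $Y$ of any passive protocol obeys
\begin{equation}\label{eq:info}
I(\theta;Y)\le CN\big(g\nb+\delta\sqrt{\nb}\big)T .
\end{equation}
Learning requires information of order $N\log(\delta/\epsilon)$, and the choice of $\delta$ in Theorem~\ref{thm:lower} gives the term $L/(g\nb)$.

\appendix

\section{Frequency estimation with variable gain}\label{app:freq}

Let $|\theta|\le\nb$ be unknown. We first assume access to the following primitive, which Appendix~\ref{app:echo} constructs. A \emph{shot} has a center $\vartheta$, a resolution $\sigma>0$, a gain $G$ and a range $\Lambda$, where
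\begin{equation}\label{eq:range}
1\le G\le\sqrt{\nb},\qquad1\le\Lambda\le\min\{\nb^{1/10},\nb/G^2\}.
\end{equation}
It always returns a number $\tilde\theta$ with $|\tilde\theta-\vartheta|\le\Lambda\sigma$. Its evolution time is $\Or(1/(\sigma G\sqrt{\nb})+\tau_*\log G)$ for some fixed $\tau_*$. The shot is \emph{reliable} if $|\theta-\vartheta|\le\Lambda\sigma$ implies
\begin{equation}\label{eq:reliable}
\Pr\big[|\tilde\theta-\theta|>\lambda\sigma\big]\le C_1\lambda^{-2}\qquad\text{for all }\lambda>0,
\end{equation}
conditionally on all earlier outcomes. Here $C_1\ge1$ is an absolute constant. Put $K_*=(4C_1)^2$ and take $\nb_0\ge K_*^{10}$.

As in \cite{li}, we control the mean squared error by making coarse stages much less likely to fail than fine ones.

\begin{lem}\label{lem:freq}
Let $\sigma_0>0$, $K_*\le K_0\le\nb$ and $G_0=\sqrt{\nb/K_0}$. There is an estimator that uses $\Or(\log^2(2+\nb/\sigma_0))$ shots of gain at most $G_0$, and evolution time
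\begin{equation}\label{eq:freqtime}
\Or\Big(\frac{\sqrt{K_0}}{\nb\,\sigma_0}+\tau_*\log G_0\,\log\frac{2\log\nb}{\log K_0}\Big).
\end{equation}
If all shots are reliable, its mean squared error is $\Or(\sigma_0^2)$. If only the shots of gain $1$ are reliable, it is $\Or(\nb^3\sigma_0^2)$.
\end{lem}
\begin{proof}
For $\ell\ge0$ define
\begin{gather*}
\Lambda_\ell=\min\{\nb^{1/10},K_\ell\},\qquad K_{\ell+1}=K_\ell\Lambda_\ell^{1/2},\qquad R_\ell=K_\ell/K_0,\\
\sigma_\ell=R_\ell\sigma_0,\qquad G_\ell=\max\{1,\sqrt{\nb/K_\ell}\}.
\end{gather*}
These satisfy \eqref{eq:range}. Also $R_{\ell+1}\ge2R_\ell$ and $K_*\le\Lambda_\ell\le\Lambda_{\ell+1}\le\Lambda_\ell^{3/2}$.

Start with center $0$ at the least $\ell$ for which $\Lambda_\ell\sigma_\ell\ge\nb$, and descend to $\ell=0$. Stage $\ell$ takes $2k_\ell-1$ shots with parameters $\sigma_\ell,G_\ell,\Lambda_\ell$, where
\[
k_0=2,\qquad k_\ell=\big\lceil6+6\log R_\ell/\log\Lambda_{\ell-1}\big\rceil\quad(\ell\ge1).
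\]
Their median is the next center, and the last median is the output.

\textbf{Error.} If stage $\ell$ starts within $\Lambda_\ell\sigma_\ell$ of $\theta$ and its shots are reliable, its median errs by more than $\lambda\sigma_\ell$ with probability at most $(4C_1/\lambda^2)^{k_\ell}$. Say that stage $\ell\ge1$ fails if its error exceeds $\Lambda_{\ell-1}\sigma_{\ell-1}=\Lambda_{\ell-1}^{1/2}\sigma_\ell$. It is the first to fail with probability at most
\[
(4C_1/\Lambda_{\ell-1})^{k_\ell}\le\Lambda_{\ell-1}^{-k_\ell/2}\le\Lambda_{\ell-1}^{-3}R_\ell^{-3}\le\Lambda_\ell^{-2}R_\ell^{-3}.
\]
Stages $\ell,\dots,0$ together move the center by at most $2\Lambda_\ell\sigma_\ell$, so the final error in this event is at most $3\Lambda_\ell\sigma_\ell$. Failures thus contribute at most $9\sigma_0^2\sum_\ell R_\ell^{-1}=\Or(\sigma_0^2)$ to the mean squared error. If no stage fails, the final error exceeds $\lambda\sigma_0$ with probability $\Or(\lambda^{-4})$, which also contributes $\Or(\sigma_0^2)$.

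For the last claim, note that the stages of gain $1$ come first, and their failures are bounded as before. If none of them fails, the first stage with $G_\ell>1$ starts within $\Lambda_\ell\sigma_\ell\le\nb^{11/10}\sigma_0$ of $\theta$. The final error is at most three times this.

\textbf{Time.} Since $G_\ell\ge G_0R_\ell^{-1/2}$ and $k_\ell=\Or(1+\log R_\ell)$,
\[
\sum_\ell\frac{k_\ell}{\sigma_\ell G_\ell\sqrt{\nb}}\le\frac{C}{\sigma_0G_0\sqrt{\nb}}\sum_\ell\frac{1+\log R_\ell}{R_\ell^{1/2}}=\Or\Big(\frac{\sqrt{K_0}}{\nb\,\sigma_0}\Big).
\]
The stages with $G_\ell>1$ are those with $K_\ell<\nb$. For such $\ell\ge1$ we have $R_\ell\le K_\ell\le\Lambda_{\ell-1}^{10}$, so $k_\ell\le66$. The quantity $\log K_\ell$ grows by a factor $3/2$ per stage until $K_\ell\ge\nb^{1/10}$, and $K_\ell$ reaches $\nb$ within $18$ further stages. There are therefore $\Or(\log(2\log\nb/\log K_0))$ such stages, which proves \eqref{eq:freqtime}. Finally, $R_\ell\le\max\{1,\nb/\sigma_0\}$ at every stage used, which bounds the number of shots.
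\end{proof}

\section{Amplifying a rotation by an echo}\label{app:echo}

We first fix the photon number $m$ of a spin and put $r=(m+1)/2$. In the eigenbasis $\ket k$ of $J_z$, the initial state and the normalized twisting generator are
\[
\psi_0=2^{-m/2}\sum_{|k|\le m/2}\binom{m}{m/2+k}^{1/2}\ket k,\qquad\mathcal T=\frac{\{J_y,J_z\}}{2r}.
\]
At gain of order $\sqrt m$ the state spreads over a finite arc of the Bloch sphere, so a Gaussian approximation does not apply. We compare the spin with a rotor, for which the echo is exactly solvable.

\begin{lem}\label{lem:echo}
Fix a constant $C_2$. Let $m\ge2$, $s\ge0$, $\gamma=e^s$ and $\Lambda\ge1$, and assume that $\Lambda\gamma^2\le C_2m$ and $|\phi|\gamma\le C_2\Lambda/\sqrt m$. Then a measurement of $J_z$ on $e^{is\mathcal T}e^{-i\phi J_y}e^{-is\mathcal T}\psi_0$ satisfies
\[
\Pr\big[|J_z+r\gamma\phi|>\lambda\sqrt m\big]\le C\lambda^{-2}+C\Lambda^6\,\frac{\log^2m}{m}\qquad(\lambda>0),
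\]
where $C$ depends only on $C_2$.
\end{lem}
\begin{proof}
\textbf{The rotor.} Identify $\ket k$ with $e^{ikq}/\sqrt{2\pi}\in L^2(-\pi,\pi)$ for all $k\in m/2+\mathbb Z$, so that $J_z=-i\partial_q$. Extend $J_+$ by zero outside the spin space:
\[
J_+\ket k=\sqrt{\max\{0,\,r^2-(k+\tfrac12)^2\}}\,\ket{k+1}.
\]
This coefficient differs from $r$ by at most $(k+\frac12)^2/r$, for every $k$. With $\mathcal T_0=\frac12\{\sin q,J_z\}$, we get
\begin{equation}\label{eq:rotor}
\|(J_y-r\sin q)\varphi\|\le\frac Cr\|(1+J_z^2)\varphi\|,\qquad
\|(\mathcal T-\mathcal T_0)\varphi\|\le\frac C{r^2}\|(1+|J_z|^3)\varphi\|.
\end{equation}

Let $\varphi_0$ be the normalized product of $e^{-mq^2/4}$ with a fixed cutoff in $C_c^\infty(-\pi,\pi)$ that equals $1$ on $[-1,1]$. By Poisson summation, its Fourier coefficients are $(2/\pi m)^{1/4}e^{-k^2/m}$, up to an $\ell^2$ error $\Or(e^{-cm})$. By Stirling's formula, these agree with the coefficients of $\psi_0$ to relative error $\Or(m^{-1/2})$ for $|k|\le m^{5/8}$. Outside that range both sequences have norm $\Or(e^{-cm^{1/4}})$. Hence $\|\psi_0-\varphi_0\|=\Or(m^{-1/2})$.

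\textbf{The exact echo.} The operator $\mathcal T_0$ generates the flow $\dot q=\sin q$, whose solution is $\tan(q_s/2)=e^s\tan(q/2)$. Explicitly, $(e^{is\mathcal T_0}\varphi)(q)=\sqrt{q_s'(q)}\,\varphi(q_s(q))$. The rotor echo is therefore a multiplication:
\[
\varphi_1:=e^{is\mathcal T_0}e^{-i\phi r\sin q}e^{-is\mathcal T_0}\varphi_0=e^{-i\phi rF}\varphi_0,\qquad F(q)=\sin q_s(q).
\]
Put $y=\gamma^2\sin^2(q/2)$ and $E=1+(1-\gamma^{-2})y\ge1$. Then $q_s'=\gamma/E$ and $\cos q_s=1-2y/E$, so
\[
F'/\gamma=(1-2y/E)/E,\qquad|F'/\gamma-1|\le3y .
\]
Since $\|J_z\varphi_0\|\le C\sqrt m$ and $\|y\varphi_0\|\le C\gamma^2/m$, the hypotheses give
\begin{equation}\label{eq:linear}
\|(J_z+r\gamma\phi)\varphi_1\|\le\|J_z\varphi_0\|+3r\gamma|\phi|\,\|y\varphi_0\|\le C\sqrt m .
\end{equation}

\textbf{Comparison with the spin.} Every state visited by the rotor has the form
\[
\varphi=e^{-is'\mathcal T_0}e^{-i\mu F}\varphi_0,\qquad0\le s'\le s,\quad|\mu|\le r|\phi|,
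\]
and is smooth with compact support in $(-\pi,\pi)$. Conjugating $J_z$ gives $\|J_z^p\varphi\|=\|P^p\varphi_0\|$, where
\[
P=w(-i\partial_q-\mu F')-\tfrac i2w',\qquad w=1/q_{s'}'=e^{-s'}+2\gamma^{-2}\sinh(s')\,y .
\]
Call a function $f$ \emph{tame} if $|\partial_q^lf|\le c_l\,m^{l/2}(1+mq^2)^{c_l}$ for all $l\ge0$, with $c_l$ depending only on $l$ and $C_2$. Tame functions are closed under sums, products and $m^{-1/2}\partial_q$. The reciprocal of a tame function that is at least $1$ is also tame.

Because $\gamma^2\le C_2m$, the function $y$ is tame, and hence so are $w$ and $F'/\gamma$. Since $|\mu|\gamma\le C\Lambda\sqrt m$, we can write $P=\Lambda\sqrt m\,(f_1m^{-1/2}\partial_q+f_2)$ with $f_1,f_2$ tame. Thus $P^p\varphi_0$ is $(\Lambda\sqrt m)^p\,m^{1/4}e^{-mq^2/4}$ times a tame function, and
\[
\|J_z^p\varphi\|\le C(\Lambda\sqrt m)^p\qquad(p\le3).
\]
Apply Duhamel's formula to each of the three segments, using \eqref{eq:rotor}. The final spin state is within
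\[
C\big(m^{-1/2}+s\Lambda^3m^{-1/2}+|\phi|\Lambda^2\big)\le C\Lambda^3m^{-1/2}\log m
\]
of $\varphi_1$. For any projector $\Pi$ we have $\|\Pi\psi\|^2\le2\|\Pi\varphi_1\|^2+2\|\psi-\varphi_1\|^2$. The lemma follows from \eqref{eq:linear} and Chebyshev's inequality.
\end{proof}

We now build a shot, given signs $s_i$ and an estimate $\hat\chi>0$ of the number $\chi$ in \eqref{eq:twist}. Put
\[
t=\frac1{\sigma G\sqrt{\nb}},\qquad\tau_*=\frac1{\hat\chi\nu}.
\]
Apply $H_{\rm twist}$ for time $\tau_*\log G$, then $H_{\rm sense}$ for time $t$, then $-H_{\rm twist}$ for time $\tau_*\log G$. For each spin, return the point of $[\vartheta-\Lambda\sigma,\vartheta+\Lambda\sigma]$ nearest to
\[
\theta'=\vartheta-\frac{2Z}{\nu Gt}.
\]
For $G=1$ there is no twisting, and $\hat\chi$ is not needed. We implement this experiment to total variation error $1/\nb$ by Lemma~\ref{lem:eff}. One experiment provides a shot for every spin.

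\begin{lem}\label{lem:shot}
There is an absolute $C_1$ such that, for all large $\nb$, this shot is reliable if $G=1$ or if
\begin{equation}\label{eq:cal}
|\chi/\hat\chi-1|\le2\nb^{-1/4}.
\end{equation}
\end{lem}
\begin{proof}
The photon number $m$ is Poisson with mean $\nu$, so $|m-\nu|\le\nu^{3/4}$ except with probability $\nu^{-1/2}$. Condition on such an $m$. The experiment is the echo of Lemma~\ref{lem:echo}, with $\phi=(\theta-\vartheta)t$ and
\[
s=\frac{m+1}{\nu}\,\frac\chi{\hat\chi}\,\log G=\big(1+\Or(\nb^{-1/4})\big)\log G .
\]
Hence $\gamma=G(1+\Or(\nb^{-1/5}))$. The hypotheses of that lemma follow from \eqref{eq:range} and $|\theta-\vartheta|\le\Lambda\sigma$. We have
\[
\theta'-\theta=-\frac{8\sigma}{\sqrt{\nb}}(Z+r\gamma\phi)+\Big(\frac{2r\gamma}{\nu G}-1\Big)(\theta-\vartheta),
\]
and the last term is $\Or(\nb^{-1/5}\Lambda\sigma)=\Or(\sigma)$.

The measurement of $|z|^2$ is diagonal in the Fock basis, and on $l$ photons it has mean and variance $l+1$. So $Z$ is distributed as the outcome of $J_z$ plus centered noise of variance $(m+2)/4$. For $\lambda$ above a constant, it follows that
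\[
\Pr[|\theta'-\theta|>\lambda\sigma]\le C\lambda^{-2}+C\Lambda^6\,\frac{\log^2\nb}{\nb}+\nu^{-1/2}+\frac1{\nb}.
\]
The last three terms are $\Or(\Lambda^{-2})$, since $\Lambda\le\nb^{1/10}$. Projecting onto the interval does not increase the error, so \eqref{eq:reliable} holds for $\lambda\le2\Lambda$ if $C_1$ is large enough. For $\lambda>2\Lambda$ the probability is zero.
\end{proof}

\section{Calibrating the twisting and learning an $N$-mode system}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Section~\ref{sec:many}, it suffices to treat one assignment of spins to coefficients. Let $\sigma_0$ be a small constant times $\epsilon$, and put $x=g\sqrt{\nb}/\epsilon$.

If $x\le2$, apply Lemma~\ref{lem:freq} with $K_0=\nb$. All shots have gain $1$ and are reliable. The time is $\Or(1/(\sqrt{\nb}\,\epsilon))=\Or(L/(g\nb))$.

Now let $x>2$. First estimate all $\nb\xi_i$ by Lemma~\ref{lem:freq}, with $K_0=\nb$ and with $g\sqrt{\nb}$ in place of $\sigma_0$. This takes time $\Or(1/(g\nb))$ and gives $\xi_i$ with root mean squared error $\Or(g/\sqrt{\nb})$. Let $\hat\xi_i$ be the median of $17$ independent runs. Its error exceeds $\lambda g/\sqrt{\nb}$ with probability $\Or(\lambda^{-18})$, and so has $L^{16}$ norm $\Or(g/\sqrt{\nb})$. By the inequalities of Minkowski and Markov,
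\[
\Delta:=\frac1N\sum_i|\hat\xi_i-\xi_i|\le g\nb^{-1/4}
\]
except with probability $\Or(\nb^{-4})$, uniformly in $N$.

Let $s_i\in\{\pm1\}$ be the sign of $\hat\xi_i$, and put $\hat\chi=\max\{g,N^{-1}\sum_i|\hat\xi_i|\}$. The average $N^{-1}\sum_i|\hat\xi_i|$ is within $\Delta$ of $\chi$, and it is at least $g-\Delta$. Thus $|\chi-\hat\chi|\le2\Delta$, and \eqref{eq:cal} holds except with probability $\Or(\nb^{-4})$. In all cases $\tau_*\le4/(g\nb)$.

Apply Lemma~\ref{lem:freq} with $K_0=\max\{K_*,\epsilon^2/g^2\}$. By Lemma~\ref{lem:shot}, the mean squared error is $\Or(\sigma_0^2)+\Or(\nb^{-4}\cdot\nb^3\sigma_0^2)$. For a suitable $\sigma_0$ this is at most $\epsilon^2/2$ for each real parameter, which gives \eqref{eq:goal}. To bound the time \eqref{eq:freqtime}, note that
\[
\frac{\sqrt{K_0}}{\nb\epsilon}\le\frac{\sqrt{K_*}}{\nb\epsilon}+\frac1{g\nb},\qquad
\log G_0\le\log x\le L,\qquad
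\log\frac{2\log\nb}{\log K_0}=\Or(\kappa).
\]
Since $L\ge\log3$, the terms of order $1/(g\nb)$ are absorbed. The number of experiments follows from Lemma~\ref{lem:freq}, and the brightness from Lemma~\ref{lem:eff}.
\end{proof}

\begin{rem}\label{rem:spam}\normalfont
Suppose that SPAM errors change the outcome distribution of each experiment by at most $1/16$ in total variation. In Lemma~\ref{lem:freq}, use instead $\Lambda_\ell=K_*$ and $k_\ell=1+\lceil3\log_2R_\ell\rceil$. A shot then errs by more than $K_*^{1/2}\sigma_\ell$ with probability at most $1/8$, so stage $\ell$ is the first to fail with probability at most $2^{-k_\ell}\le R_\ell^{-3}$. If no stage fails, the final error is at most $2K_*\sigma_0$. The error bounds and the sensing time are unchanged up to constants. There are now $\Or(1+\log^2G_0)$ twisted shots, so Theorem~\ref{thm:upper} holds with $L+L^3$ in place of $\kappa L$. Brightness here refers to the noiseless protocol.
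\end{rem}

\section{Convergence to the effective dynamics}\label{app:eff}

\begin{lem}\label{lem:eff}
Consider an ideal experiment in which the spins evolve for total time $t$ under finitely many Hamiltonians of the form $H_{\rm sense}$ or $\pm H_{\rm twist}$, after which $Z$ is measured on each spin. For every $\delta'>0$ there is a passive experiment of brightness $\nb$ and evolution time $\Or(t)$ whose outcome distribution is within $\delta'$ of the ideal one in total variation, for all $H$.
\end{lem}
\begin{proof}
Given a loading $u$ and a cube root of unity $\zeta$, the modes $f_i=u_i+\zeta\sqrt{1-\eta_i}\,b_i$ are orthonormal. Hence some passive unitary $V$ has $V^\dagger b_iV=f_i$ for all $i$, and $V^\dagger e^{-iH\tau}V=e^{-iH[f]\tau}$. Averaging $H[f]$ over $\zeta$ keeps only the normally ordered monomials with equally many lattice creation and annihilation operators. The average thus preserves the subspace in which the lattice is empty, and acts there as $H[u]$.

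For a finite average of loadings, cycle through all pairs $(u,\zeta)$ with durations proportional to their weights. Insert the known passive rotation once per cycle. Every step conserves the total photon number, and each number sector is finite dimensional. By the Lie product formula, the state converges to the averaged evolution as the cycles become short. In each sector, the convergence is uniform in time and in the coefficients of $H$. The total photon number has a fixed Poisson distribution, so the full state and all photon-number moments converge uniformly as well.

By Sections~\ref{sec:one}--\ref{sec:many}, the averaged evolution is the desired one, slowed by a constant, with two differences. First, it contains functions of the conserved numbers, which do not affect the distribution of $Z$. Second, $4\hat\nu\xi_i$ replaces $\nb\xi_i$. Given the conserved numbers, this changes the state of a spin by at most $2tm|\hat\nu-\nu|$ in norm. The mean of this bound is at most $2t\nu\sqrt{\nu/M}$. Choosing $M$ large and then the cycles short gives error $\delta'$.

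Finally, while $H[f]$ acts, site $i$ holds the mode $f_i$. This mode lies in the span of $b_i$, one spin and at most one reference mode. In the limiting state, the photon number in that span is Poisson with mean at most $2\nu$. Hence $\braket{n_i^2}\le4\nu^2+2\nu\le\frac34\nb^2$ in the limit, and $\braket{n_i^2}\le\nb^2$ for short enough cycles.
\end{proof}

\section{The lower bound}\label{app:lower}

We use the notation of Theorem~\ref{thm:lower} and Section~\ref{sec:methods}.

\begin{lem}\label{lem:rate}
Let $\rho(t)=\sum_\theta p_\theta\,e^{-iH_\theta t}\rho_\theta e^{iH_\theta t}$ be a finite mixture with $\theta\in[0,\delta]^N$ and finite mean photon number. Suppose that $\tr(\rho(t)n_i^2)\le\nb^2$ for all sites $i$ and $0\le t\le t_1$. Then
\[
\Phi(\rho(t_1))-\Phi(\rho(0))\le CN\big(g\nb+\delta\sqrt{\nb}\big)t_1,
\]
where $C$ is absolute. In particular, $C$ does not depend on the auxiliary modes.
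\end{lem}
\begin{proof}
Take the purification $\Psi$ from Lemma~\ref{lem:meas}, with $B$ now denoting all modes. It evolves under $\hat H=H_0+\sum_i\hat\theta_iA_i$, where $\hat\theta_i$ is a diagonal operator on $R$ of norm at most $\delta$. Then $\Phi$ is the entanglement entropy across the cut $B_+\,|\,B_-R$, and $v_k\Psi=0$ at all times.

\textbf{Truncation.} Project $\Psi$ onto total photon number at most $l$ and normalize. This commutes with the evolution and does not increase the mean photon number. For large $l$ it at most doubles each $\braket{n_i^2}$. On finitely many modes, entropy is continuous on states of bounded mean photon number \cite{winter}. It therefore suffices to treat truncated states and let $l\to\infty$.

The reduced state $\rho_+$ on $B_+$ is now a finite matrix that is analytic in $t$, and its eigenvalues can be chosen analytic. So $\Phi$ is continuous, and except at finitely many times $\dot\Phi=\Gamma(\hat H)$, where
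\[
\Gamma(W)=i\braket{(\log\rho_+)\Psi,\,W\Psi}-i\braket{W^\dagger\Psi,\,(\log\rho_+)\Psi}.
\]
The logarithm is taken on the support. The functional $\Gamma$ is linear, depends only on $W\Psi$ and $W^\dagger\Psi$, and satisfies $|\Gamma(W^\dagger)|=|\Gamma(W)|$.

\textbf{Product operators.} We use a state-dependent form of the entangling-rate bound for product Hamiltonians \cite{childs}. Let $X$ act on $B_+$ and $X'$ on $B_-R$. In the Schmidt bases, with Schmidt weights $w_k>0$,
\[
\Gamma(X\otimes X')=i\sum_{k,k'}\sqrt{w_kw_{k'}}\,\log(w_k/w_{k'})\,X_{kk'}X'_{kk'} .
\]
This vanishes if $X$ or $X'$ is the identity. In general, $\sqrt{ww'}\,|\log(w/w')|\le w+w'$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:product}
|\Gamma(X\otimes X')|\le\|X\|_\Psi\|X'\|_\Psi,\qquad\|X\|_\Psi^2:=\|X\Psi\|^2+\|X^\dagger\Psi\|^2 .
\end{equation}

\textbf{Removing the one-sided terms.} Since $b\pm v=\sqrt2\,b^\pm$, each term of
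\[
\hat H_1=\tfrac12H_0[b+v]+\tfrac12H_0[b-v]+\sum_i\hat\theta_iA_i[b-v]
\]
acts on one side of the cut. Hence $\Gamma(\hat H_1)=0$. Expand $\hat H-\hat H_1$ in normally ordered monomials in $b$ and $v$. The monomials without $v$ or $v^\dagger$ cancel. A monomial containing both a $v^\dagger$ and a $v$ annihilates $\Psi$, as does its adjoint, so it does not contribute. What remains is $\Gamma(\hat H)=\Gamma(W+W^\dagger)$, where
\begin{equation}\label{eq:W}
W=\sum_i\Big(-\frac{\xi_i}2b_i^2v_i^{\dagger2}+\hat\theta_iW_i\Big),\qquad
W_i=b_iv_i^\dagger\quad\text{or}\quad W_i=\frac{2b_i^\dagger b_i^2v_i^\dagger-b_i^2v_i^{\dagger2}}{2\nb},
\end{equation}
according to the choice of $A_i$.

\textbf{The remaining terms.} Let $F$ be a monomial of degree $d\le3$ in $b_i,b_i^\dagger$, let $O$ be a bounded operator on $R$, and let $p\in\{1,2\}$. We claim that
\begin{equation}\label{eq:claim}
|\Gamma(OFv_i^{\dagger p})|\le C\|O\|\,\nb^{d/2}.
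\end{equation}
Applied to \eqref{eq:W}, this gives $|\dot\Phi|\le C\sum_i(|\xi_i|\nb+\delta\sqrt{\nb})$ and proves the lemma.

To prove the claim, replace $v_i^{\dagger p}$ by the operator $\sqrt{p!}\ket p\!\bra0$ on the mode $v_i$. This changes neither the action on $\Psi$ nor that of the adjoint. Substitute $b_i=\sqrt2\,b_i^+-v_i$, or its adjoint, in the first two factors of $F$, and $b_i=\sqrt2\,b_i^-+v_i$, or its adjoint, in the third if there is one. All commutators between these operators are scalars. After reordering, $F\ket p\!\bra0$ is a combination of boundedly many terms
\[
F_+F_-\ket{p'}\!\bra0,\qquad p'\le5,
\]
with bounded coefficients. Here $F_\pm$ is a monomial in $b_i^\pm$ and its adjoint, of degree $d_\pm\le2$, and $d_++d_-\le d$.

Expand the last factor in displacement operators. Since $v_i=(b_i^+-b_i^-)/\sqrt2$, a displacement of $v_i$ is a product across the cut:
\[
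\ket{p'}\!\bra0=\int_{\mathbb C}\frac{\dd^2\beta}\pi\,e^{-|\beta|^2/2}\frac{\bar\beta^{p'}}{\sqrt{p'!}}\,D_+(\beta/\sqrt2)\otimes D_-(-\beta/\sqrt2),
\]
where $D_\pm$ displaces $b_i^\pm$. The photon numbers of $b_i^+$ and $b_i^-$ add up to $n_i+v_i^\dagger v_i$, so each has second moment at most $2\nb^2$ in $\Psi$. Commuting the displacement through $F_\pm$ therefore gives
\[
\|F_\pm D_\pm(\pm\beta/\sqrt2)\|_\Psi\le C(1+|\beta|)^2\,\nb^{d_\pm/2}.
\]
Attach $O$ to the second factor, apply \eqref{eq:product}, and integrate against the Gaussian weight. This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The logarithmic term.} Put $x=g\sqrt{\nb}/\epsilon$ and $Q=2+\lfloor x\rfloor$. Draw the $\theta_i$ independently and uniformly from $\{0,8\epsilon,\dots,8\epsilon(Q-1)\}\subset[0,\delta]$. At any point of the protocol, let $Y$ be the record so far, and let $\rho^Y$ be the state of the remaining modes given $Y$. This state almost surely has finite mean photon number. Consider
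\[
I(\theta;Y)+2\,\E\,\Phi(\rho^Y).
\]
This quantity starts at zero, and coherent states and passive unitaries leave it unchanged. Measurements do not increase it, by the chain rule and Lemma~\ref{lem:meas} applied to the posterior distribution. Evolution increases it at most at twice the rate in Lemma~\ref{lem:rate}. Since $\Phi\ge0$, this proves \eqref{eq:info}.

By Chebyshev's inequality, rounding the estimate of $\theta_i$ to the grid is wrong with probability at most $1/16$. With $h_2$ the binary entropy, Fano's inequality gives
\[
I(\theta_i;Y)\ge\tfrac{15}{16}\log Q-h_2(\tfrac1{16})\ge\tfrac12\log Q .
\]
The $\theta_i$ are independent, so $I(\theta;Y)\ge\frac N2\log Q$. Also $g\nb+\delta\sqrt{\nb}\le9\epsilon\sqrt{\nb}\,(1+x)$ and $Q\ge\max\{2,1+x\}$. Hence
\[
T\ge\frac{c\log Q}{\epsilon\sqrt{\nb}\,(1+x)}\ge\frac{c'\log(1+x)}{\epsilon\sqrt{\nb}\,x}=\frac{c'L}{g\nb}.
\]

\textbf{The Heisenberg term.} This is the standard two-point argument; compare \cite{boixo07,huang}. Take $\theta=0$ and $\theta'=(8\epsilon,0,\dots,0)$. We follow the fidelity $\|\sqrt\rho\sqrt{\rho'}\|_1$ between the two joint states of the record and the modes. It starts at $1$, and only evolution can lower it.

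Given a record, choose purifications $\psi,\psi'$ that attain the fidelity of the conditional states. Since $A_1\ge0$ and $\braket{A_1}\le\nb$ in both, their overlap changes at rate at most $8\epsilon|\braket{\psi|A_1|\psi'}|\le8\epsilon\nb$. Records enter the joint fidelity with weight $\sqrt{pp'}\le(p+p')/2$, where $p,p'$ are their probability densities. The final fidelity is therefore at least $1-8\epsilon\nb T$. The estimate distinguishes the two hypotheses with both error probabilities at most $1/16$, so the fidelity is at most $1/2$. Thus $T\ge1/(16\nb\epsilon)$.
\end{proof}

\begin{rem}\label{rem:aux}\normalfont
Suppose that each experiment prepares a coherent state $\ket\alpha$ of the lattice and uses no auxiliary modes before its final measurement. Shifting every $\omega_i$ by $8\epsilon$ adds a multiple of the total photon number, which commutes with all steps. After time $t$, the overlap of the two states has modulus
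\[
e^{-\|\alpha\|^2(1-\cos8\epsilon t)}\ge1-8\epsilon t\sqrt{N\nb}.
\]
The preceding argument gives $T\ge1/(16\epsilon\sqrt{N\nb})$, whatever the Kerr coefficients are. For $N\ll\nb$, such experiments cannot reach the Heisenberg limit in the photon number.
\end{rem}

\end{document}
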